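# Regret Based Dynamics: A Short Proof of Convergence in Weakly Acyclic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret based dynamics with fading memory and inertia converge almost surely to a pure Nash equilibrium in every weakly acyclic game without indifferences. This is a theorem of Marden, Arslan and Shamma. Its difficulty is that a player with no positive regret randomizes, and so may leave even a strict equilibrium. The original proof handles this by constructing a schedule of play that brings every player into an absorbing state. We give a shorter, self-contained proof that needs neither a schedule nor an absorbing state. A player who kept abandoning an equilibrium would play actions of negative regret and actions of positive regret, each infinitely often, and the update rule forbids this. The proof covers every discount factor strictly between zero and one, and allows any rule for a player with no positive regret. At discount factor zero, which the original formulation admits, we show that the statement is false.

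**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Learning in games; Regret matching; Inertia; Weakly acyclic games

## 1. INTRODUCTION

Regret matching, due to Hart and Mas-Colell [3], lets each player favor the actions that would have done better against past play. Its general guarantees concern empirical frequencies, and the actions themselves need not settle. Marden, Arslan and Shamma [7] added fading memory and inertia, and proved that the actions then settle at a pure Nash equilibrium in weakly acyclic games. Johnston et al. [5] showed that, with many players, this covers all but a small fraction of the generic games that have a pure equilibrium.

Several related processes have been studied. Young [12] treated better reply processes with finite memory and inertia, and Saran and Serrano [8] treated regret matching with finite memory. Swenson et al. [9] and Aydın and Eksin [2] analyzed distributed best response rules with inertia. Anagnostides et al. [1] and Lin et al. [6] studied undiscounted regret matching in potential games. These results concern different dynamics, and we know of no proof of the theorem of [7] other than the original argument.

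That argument finds an absorbing set of states and bounds from below the probability of reaching it from anywhere in a fixed time. In this paper we look instead at the profiles that are held for long stretches infinitely often. They form a set closed under better replies, so one of them is an equilibrium. A sign contradiction involving a single player then shows that play ends there.

We keep two elementary observations from [7] and prove both. The first is that repeating a profile brings the regrets close to the one-step gains at that profile. The second is that a player who once plays an action of positive regret always does so afterwards. The persistence of positive regret goes back to Hart and Mas-Colell [4]; see [10, Remark 1]. Examining what happens infinitely often is a familiar device from Markov chain theory.

Section 2 fixes the setting, and Section 3 states the theorem. Section 4 compares the two proofs and examines the hypotheses. Section 5 concludes. The entire proof is in the Appendix.

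### Notation

- $\Delta(A)$ is the set of probability distributions on a finite set $A$, and $\mathbf v^a$ is the point mass at $a$.
- "i.o." means "for infinitely many steps $k$."

## 2. SETUP

### 2.1 Finite Strategic-Form Games

There are $n$ players. Player $i$ has a finite action set $Y_i$ and a utility function $U_i:Y\to\mathbf R$, where $Y=Y_1\times\dots\times Y_n$. We write $(a,y_{-i})$ for the profile $y$ with its $i$th action replaced by $a$. The *gain* from this replacement is

$$g_i^a(y):=U_i(a,y_{-i})-U_i(y),$$

and $g_i(y):=(g_i^a(y))_{a\in Y_i}$. In particular, $g_i^{y_i}(y)=0$.

An action $a$ is a *better reply* for player $i$ at $y$ if $g_i^a(y)>0$. A profile $y$ at which nobody has a better reply is a *pure Nash equilibrium*. It is *strict* if $g_i^a(y)<0$ for all $i$ and all $a\ne y_i$.

### 2.2 Weakly Acyclic Games

A *better reply path* is a finite sequence of profiles, each obtained from the preceding one by switching a single player to a better reply. A game is *weakly acyclic* if every profile is joined to some pure Nash equilibrium by such a path.

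### 2.3 Repeated Games

The profile played at step $k=1,2,\dots$ is $y(k)$, with $y(1)$ arbitrary. Given the past, the players randomize independently. We write $P_k$ for probability conditional on $y(1),\dots,y(k-1)$. Since $Y$ is finite, play converges exactly when it is eventually constant.

## 3. REGRET BASED DYNAMICS WITH FADING MEMORY AND INERTIA

The following dynamics are those of [7]. Player $i$ keeps a regret vector $R_i(k)\in\mathbf R^{Y_i}$, with discount factor $1-\rho$:

$$R_i(1)=0,\qquad R_i(k+1)=(1-\rho)R_i(k)+\rho\,g_i(y(k)). \tag{1}$$

At each step $k>1$ he draws his action from

$$\alpha_i(k)\,RB_i(R_i(k))+(1-\alpha_i(k))\,\mathbf v^{y_i(k-1)}. \tag{2}$$

Here $RB_i:\mathbf R^{Y_i}\to\Delta(Y_i)$. On the open set of vectors $x$ with at least one positive coordinate, $RB_i$ is continuous and satisfies

$$RB_i^a(x)>0\iff x^a>0. \tag{3}$$

For all other $x$, the distribution $RB_i(x)$ is uniform.

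**ASSUMPTION 3.1.** *For some $\varepsilon>0$, we have $\varepsilon\le\alpha_i(k)\le1-\varepsilon$ for all $i$ and all $k>1$.*

Thus each player repeats his last action with probability at least $\varepsilon$, whatever the history. The second assumption excludes indifferences.

**ASSUMPTION 3.2.** *For all $i$, $y$ and $a\ne y_i$, we have $g_i^a(y)\ne0$.*

**THEOREM 3.1** ([7, Theorem 4.1]). *Let the game be weakly acyclic, let $0<\rho<1$, and let Assumptions 3.1 and 3.2 hold. Then, almost surely, $y(k)$ converges to a pure Nash equilibrium.*

The definition in [7] also admits $\rho=1$. Section 4.3 shows that the conclusion fails there in every game with more than one profile, so no valid case is lost.

To see where the difficulty lies, let play begin at a strict equilibrium. No regret becomes positive while play stays there. Every player therefore keeps randomizing, and if anyone has a second action, play almost surely leaves. Reaching an equilibrium and holding it for a long time is thus not enough.

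## 4. DISCUSSION

### 4.1 Comparison with the Original Proof

Beyond the two observations recalled in the Introduction, the proof in [7] has three stages.

1. It identifies absorbing states, in which every player has positive regret for his equilibrium action [7, Claim A.2].
2. It gives the players positive regret for their current actions, one after another [7, Claim A.4]. Each player requires two cases. In the second, the uniform rule is used to steer him to a worse action and back.
3. It joins this schedule to one that follows a better reply path, with bounds on duration and probability that are uniform over starting states.

The present proof drops the first two stages. If play fails to converge, that failure itself supplies a player who moves to a worse action, and his return is already a contradiction. No detour has to be arranged, and the regrets of the other players play no part in the contradiction. The third stage becomes the remark that a nonempty set closed under better replies contains an equilibrium.

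The original construction does imply a tail bound on the time to convergence. That bound is not part of the theorem, and our argument does not supply one.

### 4.2 Hypotheses That Are Not Needed

The Appendix never uses the value of $RB_i$ at vectors with no positive coordinate. It uses weak acyclicity and Assumption 3.2 only to obtain a better reply path to a strict equilibrium. It therefore proves the following without change.

**THEOREM 4.1.** *Let $0<\rho<1$ and let Assumption 3.1 hold. Suppose that every profile is joined to a strict Nash equilibrium by a better reply path. Then $y(k)$ converges almost surely to a strict Nash equilibrium, however $RB_i$ is defined at vectors with no positive coordinate.*

Strictness only at equilibria is also assumed in [2], for best response rules.

### 4.3 The Endpoint $\rho=1$

Let $\rho=1$ in the dynamics of Section 3, and let player $i$ have at least two actions. Whenever $y(k-1)$ is a Nash equilibrium, $R_i(k)=g_i(y(k-1))$ has no positive coordinate. Player $i$ then changes his action with probability at least $\varepsilon/2$. Hence, for each $m$, the probability of remaining at one equilibrium from step $m$ onward is zero. So convergence to a pure Nash equilibrium has probability zero. The original proof also needs $\rho<1$, in [7, Claim A.1].

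## 5. CONCLUSIONS

The convergence theorem of Marden, Arslan and Shamma follows from a closure property of the recurring profiles and a sign contradiction for one player. No absorbing state has to be constructed. The shorter proof also shows that convergence does not depend on the rule used when no regret is positive.

## APPENDIX

## A. PROOF OF THEOREM 3.1

We use one standard fact: infinitely many trials, each with a chance of success bounded below, yield infinitely many successes. It follows from Lévy's conditional Borel–Cantelli lemma [11, Section 12.15], but we include a direct proof.

**FACT.** *Fix $N\ge1$ and $0<c\le1$. For $k>N$, let $E_k$ (a trial) and $F_k\subseteq E_k$ (a success) be events determined by the play before step $k+N$, with $P_k(F_k)\ge cP_k(E_k)$. Then, almost surely, if $E_k$ occurs i.o., so does $F_k$.*

*Proof.* Fix $m>N$ and consider only the steps $m,m+N,m+2N,\dots$, so that each trial is decided before the next begins. Let $q_j$ be the probability that there are at least $j$ trials and the first $j$ fail. Summing over the step at which trial $j+1$ occurs gives $q_{j+1}\le(1-c)q_j$. So almost surely no such progression contains infinitely many trials and no success. Infinitely many trials with only finitely many successes would produce such a progression. □

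Let $H_k(y)$ be the event $y(k-N)=\dots=y(k-1)=y$, where $k>N$ and $N$ is chosen as follows. By (1), all regrets are bounded in absolute value by $M:=\max_{i,a,y}|g_i^a(y)|$, and on $H_k(y)$,

$$\|R_i(k)-g_i(y)\|_\infty\le2M(1-\rho)^N.$$

If $g_i^a(y)>0$, then $RB_i^a$ is continuous and positive at $g_i(y)$. There are finitely many triples $(i,a,y)$, and $\alpha_i(k)\ge\varepsilon$. So we can fix $N$ and $c\in(0,1]$ such that, on $H_k(y)$,

$$g_i^a(y)>0\ \Longrightarrow\ R_i^a(k)>0\ \text{ and }\ P_k(y_i(k)=a)\ge c, \tag{4}$$

$$g_i^a(y)<0\ \Longrightarrow\ R_i^a(k)<0. \tag{5}$$

Define the random set of recurring profiles, and the regret for the action played, by

$$S:=\{y\in Y: H_k(y)\text{ occurs i.o.}\},\qquad r_i(k):=R_i^{y_i(k)}(k).$$

**CLAIM A.1.** *Almost surely, for all $i$ and $k$, if $r_i(k)>0$ then $r_i(k+1)>0$.*

*Proof.* The action played has gain zero, so $R_i^{y_i(k)}(k+1)=(1-\rho)r_i(k)>0$. By this and (3), both terms of (2) at step $k+1$ are supported on actions of positive regret. □

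**CLAIM A.2.** *Almost surely, for all $i$, $a$ and $y$:*

*(a) If $y(k-1)=y$ and $y_i(k)=a$ hold together i.o., then $(a,y_{-i})\in S$.*

*(b) If $y\in S$ and $g_i^a(y)>0$, then $(a,y_{-i})\in S$, and $r_i(k)>0$ i.o.*

*Proof.* (a) Take $\{y(k-1)=y,\ y_i(k)=a\}$ as the trial. Call it a success if the other players repeat their actions at step $k$, and everyone repeats at the next $N-1$ steps. By independence and inertia, the Fact applies with constant $\varepsilon^{nN}$. Each success implies $H_{k+N}((a,y_{-i}))$.

(b) Take $H_k(y)$ as the trial, and call it a success if $y_i(k)=a$. By (4) and the Fact, there are infinitely many successes, and $r_i(k)>0$ at each of them. Part (a) then gives $(a,y_{-i})\in S$. □

**FINAL STEP.** Fix a sequence of play on which both claims hold. By finiteness, some triple $(i,a,y)$ satisfies the hypothesis of (a), so $S$ is nonempty. By (b), $S$ is closed under better replies. Weak acyclicity therefore gives a Nash equilibrium $y^*\in S$, which is strict by Assumption 3.2.

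Suppose that play does not converge to $y^*$. Then infinitely many runs of at least $N$ consecutive plays of $y^*$ come to an end. So there are a player $i$ and an action $a\ne y_i^*$ such that $H_k(y^*)$ and $y_i(k)=a$ hold together i.o. By (5),

$$r_i(k)<0\quad\text{i.o.}$$

By (a), the profile $(a,y^*_{-i})$ belongs to $S$. There $y_i^*$ is a better reply for player $i$, so by (b),

$$r_i(k)>0\quad\text{i.o.}$$

Together these contradict Claim A.1. Hence $y(k)=y^*$ for all large $k$. □
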